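# Multicommodity Flow in Almost-Linear Time When Few Arcs Are Congested

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic interior point method for block angular linear programs with network blocks and nonnegative coupling constraints. Its running time is governed by the slacks of the coupling constraints at an optimal solution, and it is not told which constraints are tight. We assume polynomially bounded integer data and strict feasibility with an inverse-polynomial margin, and we allow inverse-polynomial error in cost and flow conservation. A minimum-cost flow of $K$ commodities on $m$ arcs, all of which may have joint capacities, is then found in $(Km)^{1+o(1)}$ arithmetic operations, provided some optimal flow fills at most $m^{1/10}$ arcs beyond 99% of capacity.

## 1 Block Angular Network Problems

We consider the problem

$$\text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad 0\le x\le u,\quad Dx\le d, \tag{1}$$

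where $A=\operatorname{diag}(A_1,\dots,A_K)$, each block is a node-arc incidence matrix without zero rows, and $D$ is $J\times N$. Let $\mathcal B=\{x\mid Ax=b,\ 0\le x\le u\}$ and let $c^*$ be the optimal value. In a multicommodity problem on $m$ arcs we have $N=Km$, and each of the $J\le m$ rows of $D$ adds up the flows on one arc.

ASSUMPTION 1. *We have $D\ge0$, $d>0$, $u>0$ and $J\le N$, and each row of $D$ has at most $K$ nonzeros. The data are integers of absolute value at most $U$. Both $U$ and $1/\varepsilon$ are bounded by a fixed polynomial in $N$, where $\varepsilon\in(0,1)$ is the required accuracy. Some $z\in\mathcal B$ satisfies $Dz\le(1-1/U)d$.*

Schultz and Meyer [15] attack (1) with a shifted barrier on the coupling constraints, subproblems in the separate networks, and a small coordination problem. Their premise is that the networks alone are easy. We ask when the coupled problem is essentially as easy as solving each network *once*.

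THEOREM 2. *Under assumption 1, a deterministic algorithm finds $x$ with*

$$0\le x\le u,\qquad Dx\le d,\qquad \|Ax-b\|_1\le\varepsilon,\qquad cx\le c^*+\varepsilon .$$

*Let $x^*$ be any optimal solution, with relative slacks $\sigma_j=1-D_jx^*/d_j$. Let $\theta\in(0,1]$ and the integer $k\ge1$ be such that at most $k$ rows have $\sigma_j<\theta$. Then the algorithm stops after*

$$N^{o(1)}\Big(N+K\sum_{j:\ \sigma_j\ge\theta}\sigma_j^{-2}+\frac{Kk^{10}}{\theta^2}\Big) \tag{2}$$

*arithmetic operations. It is given no information about $x^*$, $k$ or $\theta$.*

COROLLARY 3. *A multicommodity problem satisfying assumption 1 is solved in this sense in $(Km)^{1+o(1)}$ operations if some optimal flow has either of the following properties:*

*(i) at most $m^{1/10}$ arcs are more than 99% full;*

*(ii) for every $t\in(0,1]$, at most $m^{1/30}+mt^3$ arcs have $\sigma_j<t$.*

Some restriction is to be expected, since Ding, Kyng and Zhang [7] reduce general linear programming to two-commodity flow in nearly linear time. For one commodity, almost-linear time is due to Chen *et al* [6]. For several, the high-accuracy method of van den Brand and Zhang [3] is at least quadratic in the number of nodes. Cutting plane methods (see Jiang *et al* [12]) solve all the networks about $J$ times. Chen, Graur and Sidford [4] reach relative error $\delta$ in time $Km^{1+o(1)}/\delta$, which is not almost linear at inverse-polynomial accuracy.

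The scarcity of saturated arcs has long been exploited in practice (see Hartman and Lasdon [10] and Babonneau, du Merle and Vial [1]). We know of no almost-linear bound derived from it.

We take the power barrier and descent along minimum-ratio cycles from [6], and we use the data structure of [5]. Charging reoptimization to a barrier potential follows van den Brand, Liu and Sidford [2]. Mądry [13] brought dynamic data structures to multicommodity flow. Rerouting one commodity at a time against a smooth penalty is the method of [8] and [14].

Costs, prices and lengths are row vectors, and $|\Delta|$ is the componentwise absolute value. Thus $h|\Delta|=\sum_eh_e|\Delta_e|$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Operations are on real numbers and include roots, and $N$ is assumed large.

## 2 The Decomposition Scheme

The method treats most coupling rows by a barrier. A row whose slack becomes small is handed to a coordinator, which controls it by a price from then on. Section 2.1 puts the problem in a standard form, section 2.2 defines the barrier, and section 2.3 states what is carried from one stage to the next. Section 2.4 outlines the method.

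### 2.1 A Standard Form

Scale the rows so that $d=\mathbf 1$, and add zero rows if necessary so that $J\ge2$. Subdivide arcs so that each arc occurs in at most one row, leaving the cost on one piece. Give arc $e$ the starting flow

$$x^s_e=\min\{u_e/2,\ 1/(2KD_{je})\},$$

where $j$ is its row. The second term is omitted if it has none. Then $Dx^s\le\frac12\mathbf 1$.

Let $W_0\ge1$ be a polynomial bound on the resulting node imbalances. Join every node to a new hub by an arc in each direction, of capacity $4W_0$. Starting flows in $[W_0,3W_0]$ on these arcs restore conservation.

We choose the cost of the hub arcs as follows. If $q^*\ge0$ is an optimal multiplier of the coupling rows, then $c^*\le cz-\|q^*\|_1/U$, so $q^*$ is polynomially bounded. So are optimal node potentials for the cost $c+q^*D$, since they may be taken to be shortest path distances. Give the hub arcs a cost exceeding this bound by 1. Their reduced costs are then at least 1.

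Consequently every feasible point of the enlarged problem costs at least $c^*$ plus its total hub flow. In particular $x^*$ stays optimal, and an $\varepsilon'$-optimal point has hub flow at most $\varepsilon'$. From such a point we delete the hub and take the smallest flow along each subdivided arc. This gives the output of theorem 2 when $\varepsilon'$ is $\varepsilon$ divided by a suitable polynomial.

Finally, represent the slack of row $j$ by the flow $s_j(x)$ on an isolated loop of cost 0 and capacity 2. We index this loop by $j$. From now on $A,c,u,\mathcal B$ and $N$ refer to the enlarged network; the number of arcs has grown by $O(N+KJ)$. Put $W=\max_eu_e$ and

$$r(x):=Ex-\mathbf 1:=Dx+s(x)-\mathbf 1,\qquad \mathcal F:=\{x\in\mathcal B\mid r(x)=0\}.$$

Filling in the slacks gives $x^s\in\mathcal F$, with $s_j(x^s)\ge1/2$.

### 2.2 The Barrier

A run of the method uses a *guess* $(n,k,\theta)$, where $n$ is polynomial in $N$ and

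$$n\ge\max\{N+KJ,\ Kk^{10}/\theta^2\}.$$

The guess is *correct* if, outside some set of at most $k$ rows, we have $\sigma_j\ge\theta$ and $K\sum\sigma_j^{-2}\le n$.

Let $\kappa=N^{-o(1)}$ be the quality parameter of theorem 6 below, and set

$$L=\lceil C_0\log N\rceil,\qquad \iota=\frac1{C_1L},\qquad Q=(L/\kappa)^{C_2}.$$

The constants are large and are chosen in the order $C_1,C_0,C_2$. The constants in $\lesssim$ do not depend on them. We take $2^L$ larger than all the polynomial bounds that occur.

Each stage has a gap parameter $\gamma$, a weight $\tau=\gamma/(Qn)$, and a set $H$ of *priced* rows. The loops $j\notin H$ are *tied*, and all other arcs are *free*. The stage works in

$$\mathcal B_H:=\{x\in\mathcal B\mid r_j(x)=0\text{ for }j\notin H\}.$$

Its directions form the space $T_H$ of circulations $\Delta$ with $\Delta_j=-D_j\Delta$ for $j\notin H$. Every circulation on the free arcs extends uniquely to $T_H$.

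Define

$$\beta(t)=2\tau L\,t^{-1/L},\qquad \psi(s)=\frac{L^2K\tau}{s^2}+\frac{\iota\gamma}{k}\Big(1+\frac s\theta\Big)^{1-L},$$

$$\rho(x)=\sum_{e\text{ free}}\big[\beta(x_e)+\beta(u_e-x_e)\big]+\sum_{j\notin H}\psi(s_j(x)).$$

The first term of $\psi$ keeps its row feasible. The second is a shifted barrier, with its pole at $-\theta$, and limits the number of nearly tight rows.

Let $w(x)$ have entries $|\beta'(x_e)|+|\beta'(u_e-x_e)|$ on free arcs and $|\psi'(s_j(x))|$ on tied arcs. Note that $|\beta'(t)|\ge\tau/t$ for $t\le W$, and $\beta(t)\le4\tau L$ for $t\ge2^{-L}$. The function $\psi$ is positive, decreasing and convex, and

$$s|\psi'|\le L\psi,\qquad s\psi''\le L|\psi'|,\qquad \psi\ge L^2K\tau/s^2. \tag{3}$$

### 2.3 Certified γ-Optimal Solutions

A *$\gamma$-state* consists of $x^0\in\mathcal F$, prices $q^0$, arc weights $\mu\ge0$, and a set $H$ of at least two rows, such that

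$$\rho(x^0)\le\gamma\quad\text{and}\quad w(x^0)\le\mu, \tag{4}$$

$$|(c+q^0E)\Delta|\le\mu|\Delta|\quad\text{whenever }A\Delta=0, \tag{5}$$

$$\mu|y-x^0|\le10\,(cy-cx^0+\gamma)\quad\text{for all }y\in\mathcal F, \tag{6}$$

$$\sum_{j\notin H}\mu_js_j(x^0)\le10\gamma, \tag{7}$$

$$s_j(x^0)\ge\theta/L\quad\text{for }j\notin H. \tag{8}$$

Condition (6) implies $cx^0\le c^*+\gamma$.

LEMMA 4. *(i) For $\gamma=\gamma_0:=2|c|u$, the choices $x^0=x^s$, $q^0=0$, $\mu=|c|+w(x^s)$ and any two rows form a $\gamma$-state.*

*(ii) If (4)–(7) hold, adding to $H$ the rows that violate (8) gives a $\gamma$-state. At most $3k/\iota$ rows are added.*

**Proof:** (i) Conditions (5) and (8) are immediate. Since $(3/2)^{1-L}\le1/J$, we have $\rho(x^s)\lesssim L^2\tau n+\iota\gamma\lesssim\iota\gamma$. This gives (4), and with (3) it gives (7).

Let $y\in\mathcal F$. On an arc of the subdivided network, $w_e\le8\tau/x^s_e$ and $y_e/x^s_e\le2+2KD_{je}y_e$. On hub arcs and free loops, $w_eu_e\lesssim\tau$. Hence

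$$w(x^s)|y-x^s|\lesssim\tau(N+KJ)+L\rho(x^s)\lesssim\gamma/C_1 .$$

Also $|c|\,|y-x^s|\le\gamma/2$. The left side of (6) is therefore at most $\gamma$, and its right side is at least $5\gamma$.

(ii) For $0<s\le1$ we have $2\beta(s)\le\psi(s)$ and $2|\beta'(s)|\le|\psi'(s)|$. Moving a row into $H$ thus increases neither $\rho$ nor $w$, and (4)–(7) persist. A row violating (8) contributes at least $\iota\gamma/(3k)$ to $\rho(x^0)\le\gamma$. ∎

### 2.4 The Three Phases of a Stage

Figure 1 shows one run. The principal difficulty is to change the prices polynomially many times in $k$ without paying for a new solution of the networks each time. In the first phase, every trial price receives only a small fraction of the work of one solution. In the second, all network steps at all prices decrease a single function.

```
Start from the state of lemma 4(i)
While γ > ε'
    PROBE PHASE (section 3.2)
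        Test trial prices on H by short descents from x⁰
        Obtain a norm for the residual, arc lengths λ, and nearby points
    DESCENT PHASE (section 3.3)
        Decrease an augmented Lagrangian plus ρ until it stalls at x
        If Lρ(x) > γ/100, abandon the guess
    REPAIR PHASE (section 3.3)
        Cancel the residual of x using the nearby points
        Form the new state, halve γ, and enlarge H by lemma 4(ii)
Return x⁰
```

Figure 1: One run with a fixed guess.

There are at most $L$ stages, so $p:=|H|=O(kL^2)$ throughout. For counting operations we also use $\|\mu\|_\infty\le2^{O(L^2)}$, which is checked in section 4.

## 3 Solving the Barrier Problems

Fix a $\gamma$-state. For $x\in\mathcal B_H$ we regard $r(x)$ as a vector in $\mathbb R^p$, and likewise $E\Delta$ for $\Delta\in T_H$.

### 3.1 Descent Along Cycles

In this subsection each row $j\notin H$ may have its own positive, decreasing, convex function $\psi_j$ satisfying (3). We define $\rho$ and $w$ accordingly. Let $f=\phi+\rho$, with $\phi$ convex and differentiable, and let $\lambda\ge0$ be supported on the free arcs. Define the lengths

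$$h(x):=\lambda+w(x)+\chi(x),\qquad \chi(x):=\tfrac14\sum_{j\notin H}\psi_j(s_j(x))D_j .$$

The term $\chi$ restrains motion near the poles, as the trust region does in [15]. It is proportional to the *value* of the barrier, which is much smaller than the derivative near a pole. Call $x$ *stalled* if

$$|\nabla f(x)\Delta|\le\tfrac14\sum_{e\text{ free}}h_e(x)|\Delta_e|\qquad\text{for all }\Delta\in T_H. \tag{9}$$

LEMMA 5. *Suppose $x$ is stalled and $y\in\mathcal B_H$. Put $X(y)=\nabla\phi(x)(y-x)+\lambda|y-x|$. Then*

$$h(x)|y-x|\le4X(y)+8L\rho(x), \tag{10}$$

$$\rho(x)\le4X(y)+6\rho(y). \tag{11}$$

**Proof:** Let $g$ be one of the univariate terms of $\rho$, with arguments $t$ at $x$ and $t'\ge0$ at $y$. Consider

$$g'(t)(t'-t)+\tfrac12|g'(t)|\,|t'-t| .$$

This equals $\frac12g'(t)(t'-t)$ if $t'\ge t$, and $\frac32g'(t)(t'-t)$ otherwise. In both cases it is at most $\frac32t|g'(t)|\le\frac32Lg(t)$. By convexity it is also at most $\frac32g(t')-\frac12g(t)$. With $\Delta=y-x$, summation gives

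$$Z:=\nabla\rho(x)\Delta+\tfrac12w|\Delta|\le\min\{\tfrac32L\rho(x),\ \tfrac32\rho(y)-\tfrac12\rho(x)\}.$$

Since $D,x,y\ge0$, we have $D_j|\Delta|\le D_jx+D_jy\le2$ for $j\notin H$. Thus $\chi|\Delta|\le\rho(x)/2$. By (9),

$$\nabla\phi(x)\Delta\ge-Z+\tfrac12(h-\lambda-\chi)|\Delta|-\tfrac14h|\Delta| .$$

It follows that $\frac14h|\Delta|\le X(y)+\frac14\rho(x)+Z$. The two bounds on $Z$ give (10) and (11). ∎

We use the fully dynamic minimum-ratio cycle data structure of Chen *et al* [5, section 3], together with the flow maintenance built on it there from dynamic trees [16]. Loops and parallel arcs may be subdivided before it is applied.

THEOREM 6 ([5]). *For some $\kappa=N^{-o(1)}$, $\kappa\le1/8$, there is a deterministic data structure with the following properties. It holds a flow on a network of $N$ arcs, a step size $\xi$, gradients $\bar g$ and positive lengths $\bar h$, where $|\bar g_e|$, $\bar h_e$ and $1/\bar h_e$ are at most $2^{\log^{O(1)}N}$.*

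*One may read the flow on an arc, change its gradient and length, or request a step. A request either certifies that $|\bar g\Delta|\le\bar h|\Delta|/8$ for all circulations, or adds to the flow a circulation with*

$$\bar g\Delta=-\kappa\xi,\qquad \bar h|\Delta|\le\xi .$$

*After each step some arcs are reported. In any period in which $e$ is neither reported nor changed, its flow varies by at most $\xi/\bar h_e$. Each step is represented by $N^{o(1)}$ arcs and paths in an explicitly maintained forest of copies of arcs. Initialization costs $N^{1+o(1)}$, and each operation, including its reports, has amortized cost $N^{o(1)}$.*

The representation has two further uses. We can erase all flow added since the last erasure, by zeroing the flow fields of the dynamic trees written since then. We can also evaluate any linear combination of past steps, by replaying the tree operations with scaled amounts. Neither costs more than the original operations.

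Apply the data structure to the free arcs, with $\eta=\kappa/200$ and $\xi=\eta\tau$. We store a past value $\bar x_e$ of each free flow and a past value $\bar s_j$ of each tied slack. The lengths $\bar h$ are $h$ evaluated at these values. The gradient $\bar g$ is the gradient of $\rho$ at these values, with the tied variables eliminated, plus a supplied vector $a$.

Whenever arc $e$ is reported or changed, we reset $\bar x_e$. Whenever

$$|1-D_j\bar x-\bar s_j|>K\xi/\psi_j(\bar s_j),$$

we *refresh* row $j$: we read all its arcs, reset $\bar s_j$, and update those arcs.

LEMMA 7. *Suppose that at each point $y$ visited, including the points along a step, the current $a$ satisfies*

$$|(\nabla\phi(y)-a)\Delta|\le\tfrac\kappa4\lambda|\Delta|\qquad\text{for all }\Delta\in T_H. \tag{12}$$

*Then each step keeps $\rho$ finite, has $\lambda|\Delta|\le\xi$, and decreases $f$ by at least $\kappa\xi/2$. If no step is returned, the current point is stalled. The stored lengths are within a factor $1.1$ of the true ones. The amortized cost is $N^{o(1)}$ per step and per changed entry of $a$.*

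**Proof:** At a point $y$ of a step, $\bar h_e|y_e-\bar x_e|\le2\xi$. Since $|\beta'(t)|\ge\tau/t$, each distance to a bound differs from its stored value by a fraction at most $2\eta$. The corresponding derivative differs by a fraction at most $5\eta$.

Write $\bar\psi=\psi_j(\bar s_j)$. Row $j$ has at most $K$ arcs, each with $\bar h_e\ge\bar\psi D_{je}/4$. Hence

$$|s_j(y)-\bar s_j|\le9K\xi/\bar\psi\le9\eta\bar s_j/L^2 .$$

By (3), $\psi_j$ and $|\psi_j'|$ change by a factor at most $1.1$ on this interval. Also (3) gives $\psi_j''\le\psi_j^2/(K\tau)$, so

$$|\psi_j'(s_j(y))-\psi_j'(\bar s_j)|\le11\eta\bar\psi .$$

The barrier therefore contributes an error at most $44\eta\bar h_e\le\kappa\bar h_e/4$ to the gradient of arc $e$. With (12) we get

$$|(\nabla f(y)-\bar g)\Delta|\le\tfrac\kappa2\bar h|\Delta| .$$

Integrating along the step proves the decrease. If no step is returned, (9) holds because $1.1\,(1/8+\kappa/2)<1/4$.

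Between two refreshes of a row, the steps have total $\bar h$-length at least $K\xi/4$ on its arcs. Each arc lies in at most one row, and each step has length at most $\xi$. So $i$ steps cause at most $4i/K$ refreshes, each requiring $O(K)$ operations. ∎

### 3.2 Probing with Trial Prices

Let $\hat\rho$ be the barrier with row functions

$$\psi_j(s)=\psi(s)+\mu_js_j(x^0)^3/s^2 .$$

These satisfy (3). By (4) and (7), $\hat\rho(x^0)\le11\gamma$ and $|\nabla\hat\rho(x^0)|\le3\mu$. Put

$$V(x)=\hat\rho(x)-\hat\rho(x^0)-\nabla\hat\rho(x^0)(x-x^0)\ge0 .$$

Call $x\in\mathcal B_H$ *nearby* if $\mu|x-x^0|\le30\gamma$ and $\hat\rho(x)\le100\gamma$. The nearby points form a convex set. Let

$$n_0=\lceil\gamma/(\tau p^2)\rceil,\qquad \omega=n_0\kappa\xi/2,$$

so that $n_0\xi\le\gamma$ and $\kappa\eta\gamma/(2p^2)\le\omega\le\gamma$.

A *probe* of a price vector $v\in\mathbb R^p$ starts at $x^0$ and applies lemma 7 to

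$$f(x)=V(x)+v\,r(x),$$

with $\lambda=\mu$ on the free arcs. Here $\phi=f-\hat\rho$ is affine, so $a$ is exact. The probe ends at a point $x$ when it stalls or has made $n_0$ steps. We *accept* $v$ if $v\,r(x)>-\omega$, and *reject* it otherwise.

We then erase the added flow and undo the updates. A new $v$ changes $a$ on at most $(K+1)p$ arcs. After one initialization, a probe therefore costs $(n_0+Kp)N^{o(1)}$.

LEMMA 8. *A rejected probe gives a nearby point $\hat x$ with $v\,r(\hat x)=-\omega$. For an accepted probe, let $h^v$ be $h$ evaluated at the final stored values, and put $\mu^v=2h^v+3\mu$. Then, for $\Delta\in T_H$ and $y\in\mathcal B_H$,*

$$|vE\Delta|\le\mu^v|\Delta|, \tag{13}$$

$$\mu^v|y-x^0|\lesssim|v\,r(y)|+\mu|y-x^0|+L\gamma, \tag{14}$$

$$\sum_{j\notin H}\mu^v_j\lesssim L^2\gamma/\theta. \tag{15}$$

**Proof:** We first show that a point $y$ of the segment $[x^0,x]$ is nearby if $v\,r(y)\ge-\omega$. Convexity gives $f(y)\le0$, so $V(y)\le\gamma$. The free arcs contribute at most $n_0\xi\le\gamma$ to $\mu|y-x^0|$.

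For a tied arc, write $s=s_j(y)$ and $s^0=s_j(x^0)$. The extra term of $\psi_j$ contributes to $V(y)$ an amount

$$V_j\ge2\mu_j(s-s^0)-\mu_js^0 .$$

Since $|s-s^0|\le(s-s^0)+2s^0$, we get $\mu_j|s-s^0|\le V_j/2+5\mu_js^0/2$. By (7), $\mu|y-x^0|\le27\gamma$. Then $\hat\rho(y)\le\gamma+11\gamma+81\gamma$, and $y$ is nearby.

For a rejected probe, take $\hat x$ on the segment with $v\,r(\hat x)=-\omega$.

A probe that makes $n_0$ steps has $v\,r(x)\le f(x)\le-\omega$. An accepted probe therefore ends at a point that is both stalled and nearby. By (9),

$$|vE\Delta|\le|\nabla f(x)\Delta|+|\nabla\hat\rho(x)\Delta|+|\nabla\hat\rho(x^0)\Delta|\le(\tfrac54h(x)+3\mu)|\Delta|,$$

which proves (13). In lemma 5 we have $X(y)\le|v\,r(y)|+\omega+4\mu|y-x|$. Applying (10) at $y$ and at $x^0$, and adding, proves (14). Finally, (3) and (10) give

$$\sum_{j\notin H}h_j(x)s_j(x^0)\le L\hat\rho(x)+h(x)|x^0-x|\lesssim L\gamma .$$

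Together with (7) and (8), this proves (15). ∎

For a positive definite matrix $G$, write $\|r\|_G=(r^\top Gr)^{1/2}$. Put $R=\omega/(6p)$. The next result finds a norm in which small residuals can be cancelled, and whose changes are controlled by short arc lengths.

THEOREM 9. *In $nN^{o(1)}$ operations we can find a positive definite $G$, lengths $\lambda\ge0$ on the free arcs, a number $\zeta\ge\theta/(pL^{O(1)})$, and $O(p^2L^2)$ implicitly stored nearby points, such that:*

*(i) every $r$ with $\|r\|_G\le2R$ is the residual of a convex combination of these points;*

*(ii) $\zeta\|E\Delta\|_G\le\lambda|\Delta|$ for $\Delta\in T_H$;*

*(iii) $\lambda|y-x^0|\lesssim\iota\big(\|r(y)\|_G+\mu|y-x^0|+\gamma\big)$ for $y\in\mathcal B_H$.*

**Proof:** Start a list with the $2p$ points obtained from $x^0$ by changing one free loop by $\pm\delta_1$, where $\delta_1=\tau/(2\|\mu\|_\infty)$. By (4), these changes at most halve a distance to a bound and increase $\hat\rho$ by at most $2\tau$. So the points are nearby.

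We maintain an ellipsoid $\{v\mid(v-\bar v)Y^{-1}(v-\bar v)^\top\le1\}$ containing

$$\Omega:=\{v\mid v\,r(\hat x)\ge-\omega\text{ for all listed }\hat x\}.$$

Initially a ball of radius $2^{O(L^2)}$ will do. Residuals are polynomially bounded, so $\Omega$ always contains a ball of radius $2^{-O(L)}$. Start with $G=\delta_0^2I$, where $\delta_0=\tau/(UW)$.

If $G-\bar v^\top\bar v-Y/(4p^2)$ is positive semidefinite, stop. Otherwise symmetric elimination finds, in $O(p^3)$ operations, a vector $r$ on which this form is negative. For the appropriate sign,

$$v=\bar v\pm\frac{r^\top Y}{2p\sqrt{r^\top Yr}}$$

satisfies $|vr|>\|r\|_G$, and hence $vG^{-1}v^\top>1$. Probe this $v$.

If it is accepted, add $v^\top v$ to $G$. This at least doubles $\det G$.

If it is rejected, list the point $\hat x$ of lemma 8. The boundary of the new constraint passes through $v$, which lies in the ellipsoid shrunk about its center by $1/(2p)$. We apply the shallow cut update of Grötschel, Lovász and Schrijver [9, section 3.3]. It gives an ellipsoid containing the part that remains, with volume multiplied by at most $e^{-c_1/p}$ for an absolute $c_1>0$. Its center lies in the old ellipsoid, and its matrix is at most $p^2Y/(p^2-1)$.

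Comparing volumes, there are $O(p^2L^2)$ rejections. All trial prices therefore have norm $2^{O(L^2)}$. Comparing determinants, there are $\nu=O(pL^2)$ acceptances. The total work is

$$N^{o(1)}\big(N+p^2(n_0+Kp+p^3)\big)=nN^{o(1)} .$$

At termination every $v\in\Omega$ satisfies $|vr|\le(1+2p)\|r\|_G\le3p\|r\|_G$. The convex hull of the listed residuals has 0 in its interior. If $r$ lies outside it, separation gives $v\in\Omega$ with $vr<-\omega$, and then $\|r\|_G>2R$. This proves (i).

Summing over the accepted probes, put $\tilde\mu=\mu+\sum_v\mu^v$. Define

$$\zeta=\frac{\iota\theta}{L^2(\nu+1)},\qquad \lambda_e=\zeta\Big(\tilde\mu_e+\sum_{j\notin H}\tilde\mu_jD_{je}\Big)\quad(e\text{ free}).$$

Each $h^v$ differs from its value at $x^0$ only in entries updated during that probe. Thus $\tilde\mu$ is computed within the stated time.

By (4), $\mu_e\ge\tau/W$ on free arcs, so $\delta_0\|E\Delta\|_2\le\mu|\Delta|$. With (13),

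$$\|E\Delta\|_G\le\delta_0\|E\Delta\|_2+\sum_v|vE\Delta|\le\tilde\mu|\Delta| .$$

Since $|\Delta_j|\le D_j|\Delta|$ on tied arcs, (ii) follows.

Lastly, $D_j|y-x^0|\le2$ for $j\notin H$, and $|v\,r(y)|\le\|r(y)\|_G$ for accepted $v$. Hence (7), (8), (14) and (15) give

$$\lambda|y-x^0|\lesssim\zeta(\nu+1)\big(\|r(y)\|_G+\mu|y-x^0|+L^2\gamma/\theta\big),$$

which implies (iii). ∎

### 3.3 Coordinating the Priced Rows

We return to the barrier $\rho$ of section 2.2 and take $\lambda$ from theorem 9. Define

$$\ell(x)=(c+q^0E)(x-x^0),\qquad t(x)=\|r(x)\|_G/R,\qquad \phi(x)=\ell(x)+\gamma\,t(x)^2/\iota^2 .$$

Thus $\phi$ is an augmented Lagrangian (see Hestenes [11]) in the norm found by the probes. On $\mathcal F$ we have $\phi(y)=\ell(y)=cy-cx^0\ge-\gamma$. At a nearby point, $|\ell|\le30\gamma$ by (5).

Let $x\in\mathcal B_H$ and $t=t(x)$. Theorem 9(i) gives a nearby $\hat x$ with $r(\hat x)=-r(x)/t$; if $t=0$, take $\hat x=x^0$. The *repaired* point

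$$x^+=\frac{x+t\hat x}{1+t}$$

lies in $\mathcal F$. In particular,

$$\ell(x)=(1+t)\ell(x^+)-t\ell(\hat x)\ge-\gamma-31t\gamma. \tag{16}$$

LEMMA 10. *In $nN^{o(1)}$ operations we can compute a stalled point $x$ of $f=\phi+\rho$, with $t(x)\le2\iota$, and its repaired point $x^+$. There are absolute constants $C',C''$ such that*

$$X(y)\le(1+C'\iota)(cy-cx^+)+C''\iota\gamma\qquad\text{for all }y\in\mathcal F. \tag{17}$$

**Proof:** We have $f(x^0)\le\gamma$, and (16) gives $f\ge-2\gamma$ on $\mathcal B_H$. Provided (12) holds, descent from $x^0$ therefore stalls within $6\gamma/(\kappa\xi)=nN^{o(1)}$ steps.

By theorem 9(ii),

$$|(\nabla\phi(y)-\nabla\phi(y'))\Delta|\le\frac{2\gamma}{(\iota R\zeta)^2}\,\big(\lambda|y-y'|\big)\big(\lambda|\Delta|\big).$$

Each step has $\lambda$-length at most $\xi$. So (12) holds if we reset $a$ to the current gradient after every

$$n_1=\Big\lfloor\frac{\kappa(\iota R\zeta)^2}{8\gamma\xi}\Big\rfloor$$

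steps. The bounds on $\omega$, $\zeta$ and $p$ give

$$\iota R\zeta\ge\gamma\theta k^{-4}(\kappa/L)^{O(1)},$$

with an exponent independent of $C_2$. Since $\gamma/\tau=Qn\ge Qk^{10}/\theta^2$, we have $n_1\ge1$. There are $k^8\theta^{-2}N^{o(1)}$ resets. Each reads and changes $O(Kp)$ arcs and multiplies one vector by $G$. Their total cost is

$$(Kk^9+k^{10})\theta^{-2}N^{o(1)}\le nN^{o(1)} .$$

To find $\hat x$, compute a convex combination of the listed residuals within $\ell_1$-distance $\delta_1$ of $-2r(x)/t$. This is a feasible linear program with $O(p^2L^2)$ variables, and a standard path-following method solves it to this accuracy in $p^7L^{O(1)}$ operations. Average the result with a combination of the first $2p$ points that cancels the error exactly. One replay of the probes then gives $\hat x$.

At the final point, $f(x)\le\gamma$. With (16), this gives $t\le2\iota$ and $\ell(x)\le\gamma$. Hence $-\gamma\le\ell(x^+)\le2\gamma$, and

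$$|\ell(x^+)-\ell(x)|=t\,|\ell(\hat x)-\ell(x^+)|\le64\iota\gamma .$$

Also $\|r(x)\|_G\le\gamma$, and (6) gives

$$\mu|x-x^0|\le(1+t)\mu|x^+-x^0|+t\mu|\hat x-x^0|\lesssim\gamma .$$

Apply theorem 9(iii) at $x$ and at $y\in\mathcal F$, using (6) for $y$. We obtain

$$\lambda|y-x|\le C'\iota(\ell(y)+2\gamma)\le C'\iota(cy-cx^++4\gamma).$$

By convexity,

$$\nabla\phi(x)(y-x)\le\phi(y)-\phi(x)\le\ell(y)-\ell(x)\le cy-cx^++64\iota\gamma .$$

Adding the last two inequalities proves (17). ∎

Define new prices $q^+$ by

$$q^+_H=q^0_H+\frac{2\gamma}{(\iota R)^2}\,r(x)^\top G,\qquad q^+_j=|\psi'(s_j(x))|\quad(j\notin H).$$

THEOREM 11. *(i) For any guess, if $L\rho(x)\le\gamma/100$, then $x^+$, $q^+$, $\mu^+=2h(x)$ and $H$ satisfy (4)–(7) with $\gamma/2$ in place of $\gamma$.*

*(ii) If the guess is correct, then $L\rho(x)\le\gamma/100$.*

**Proof:** (i) Write $h=h(x)$. For $y\in\mathcal F$, (10) and (17) give

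$$h|y-x|\le4(1+C'\iota)(cy-cx^++\gamma/10).$$

The last factor is therefore nonnegative, and we may replace $4(1+C'\iota)$ by 5. Taking $y=x^+$ gives $h|x^+-x|\le\gamma/2$. Thus

$$\mu^+|y-x^+|\le10(cy-cx^++\gamma/5),$$

which implies (6). For (7), use (3):

$$\sum_{j\notin H}\mu^+_js_j(x^+)\le2L\rho(x)+2h|x^+-x|\le2\gamma .$$

Halving $\gamma$ halves $\rho$ and $w$. By convexity, $\rho(x^+)\le\rho(x)+100t\gamma\le\gamma$. Every argument of the barrier at $x^+$ is at least $1/(1+t)$ times its value at $x$. Hence $w(x^+)\le(1+t)^Lw(x)\le2w(x)$, and (4) follows.

For (5), take any circulation $\Delta$, and let $\Delta'\in T_H$ agree with it on the free arcs. The definition of $q^+$ gives

$$(c+q^+E)\Delta=\nabla f(x)\Delta'-\sum_{e\text{ free}}\partial_e\rho(x)\Delta_e+\sum_{j\notin H}q^+_j\Delta_j .$$

By (9), the right side has absolute value at most $\frac54h|\Delta|$.

(ii) Let $\delta=\iota\varepsilon'/\gamma_0$, and compare $x$ with

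$$y=(1-\iota-\delta)x^*+\iota x^0+\delta x^s\in\mathcal F .$$

Then $cy\le c^*+2\iota\gamma\le cx^++2\iota\gamma$, so $X(y)\lesssim\iota\gamma$ by (17). We bound $\rho(y)$ in three parts.

The term $\delta x^s$ keeps every free arc at distance at least $2^{-L}$ from its bounds. The free arcs therefore contribute at most $8\tau LN$.

A row outside $H$ and outside the exceptional set of the guess has $s_j(y)\ge\sigma_j/2\ge\theta/2$. These rows together contribute at most $4L^2\tau n+\iota\gamma$.

At most $k$ rows outside $H$ remain. By (8), each has $s_j(y)\ge\iota\theta/L$. They contribute at most

$$L^4Kk\tau/(\iota\theta)^2+\iota\gamma\le L^4\iota^{-2}\tau n+\iota\gamma .$$

Since $\tau n=\gamma/Q$, we conclude that $\rho(y)\lesssim\iota\gamma$. Now (11) gives $L\rho(x)\lesssim L\iota\gamma=\gamma/C_1$. ∎

## 4 The Running Time

We first check the sizes of the numbers. At $x^0$, (4) bounds by $Qn$ both $1/s_j$ on tied arcs and $t^{-1/L}$ for each distance $t$ of a free arc to a bound. A step changes each of these quantities by at most 1, because $\bar h|\Delta|\le\xi$. Every descent starts at $x^0$ and has polynomially many steps. So all arguments of the barrier remain at least $2^{-O(L^2)}$.

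It follows from the formulas for $\lambda$ and $\mu^+$ that a stage multiplies $\|\mu\|_\infty$ by at most a polynomial and adds at most $2^{O(L^2)}$. Over $L$ stages it remains $2^{O(L^2)}$. Applying (5) to a loop gives $|q^0_j|\le\mu_j$. The trial prices, and hence $G$, were bounded in theorem 9. All lengths on free arcs are at least $\tau/W$. Thus the size conditions of theorem 6 hold throughout.

**Proof of theorem 2:** Let $n$ run through the powers of two that are at least $N+KJ$. For each $n$, try every $\theta\in\{1,\frac12,\frac14,\dots\}$ for which

$$k=\lfloor(n\theta^2/K)^{1/10}\rfloor\ge1 .$$

Run the method of figure 1 with each guess, and stop at the first run that is not abandoned.

By lemma 4 and theorem 11(i), every run maintains a $\gamma$-state, whether or not its guess is correct. Hence any point returned is $\varepsilon'$-optimal, and section 2.1 converts it to the required output. By theorem 9 and lemma 10, every run costs $nN^{o(1)}$ operations.

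Once $n$ exceeds a constant multiple of the expression in parentheses in (2), one of its $O(\log n)$ guesses is correct. By theorem 11(ii), that run is not abandoned. The choice $k=J$, $\theta=1$ is always available, so $n$ stays polynomial in $N$. Summing over the values of $n$ gives (2). ∎

**Proof of corollary 3:** For (i), take $\theta=1/100$ and $k=\lceil m^{1/10}\rceil$.

For (ii), take $\theta=m^{-1/3}$ and $k=\lceil m^{1/30}\rceil+1$, so that $k^{10}/\theta^2=O(m)$. The rows with $t\le\sigma_j<2t$ contribute $O(m^{1/30}t^{-2}+mt)$ to $\sum\sigma_j^{-2}$. Summing over $t=\theta,2\theta,4\theta,\dots$, up to 1, gives $O(m)$. ∎

## 5 Summary and Conclusions

Under assumption 1, the cost of coupling networks can be bounded in terms of the congestion of an optimal solution. Rows with room to spare are handled by a barrier, at a cost of about $K\sigma_j^{-2}$ each. The nearly tight rows are identified during the run and coordinated by prices, at an additive cost polynomial in their number and in $1/\theta$. Under either condition of corollary 3, the whole problem takes almost-linear time for any number of commodities. The stopping test is valid even when the guess about congestion is wrong.

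The result is asymptotic, and we make no claim about practical speed or about the test problems of [15]. It gives no improvement when a constant fraction of the arcs is saturated, and the exponent 10 has not been optimized. In view of [4], it is natural to ask whether $\sum\sigma_j^{-2}$ can be replaced by $\sum\sigma_j^{-1}$. We leave this open.

## References

[1] F. Babonneau, O. du Merle, and J.-P. Vial. Solving large-scale linear multicommodity flow problems with an active set strategy and proximal-ACCPM. *Operations Research*, 54(1):184–197, 2006.

[2] J. van den Brand, Y.P. Liu, and A. Sidford. Dynamic maxflow via dynamic interior point methods. *STOC*, 2023. arXiv:2212.06315.

[3] J. van den Brand and D. Zhang. Faster high accuracy multi-commodity flow from single-commodity techniques. *FOCS*, 2023. arXiv:2304.12992.

[4] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

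[5] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. *STOC*, 2024. arXiv:2311.18295.

[6] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022. arXiv:2203.00671.

[7] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*, 2022.

[8] M.D. Grigoriadis and L.G. Khachiyan. Approximate minimum-cost multicommodity flows in $\tilde O(\varepsilon^{-2}KNM)$ time. *Mathematical Programming*, 75:477–482, 1996.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[10] J.K. Hartman and L.S. Lasdon. A generalized upper bounding algorithm for multicommodity network flow problems. *Networks*, 1:333–354, 1972.

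[11] M.R. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 4:303–320, 1969.

[12] H. Jiang, Y.T. Lee, Z. Song, and S.C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.

[13] A. Mądry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. *STOC*, 2010. arXiv:1003.5907.

[14] T. Radzik. Fast deterministic approximation for the multicommodity flow problem. *Mathematical Programming*, 78:43–58, 1997.

[15] G.L. Schultz and R.R. Meyer. A structured interior point method. Computer Sciences Technical Report 934, University of Wisconsin–Madison, May 1990.

[16] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.
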